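# On a Cutting Method for Strongly Convex Optimization Problems with One Max-Type Functional Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a strongly convex function under one convex functional constraint that admits a Lagrange multiplier. The objective and the constraint may be non-smooth: each is assumed to be a maximum of finitely many convex functions with Lipschitz-continuous gradients on the whole space. The pieces are hidden, and the oracle returns only the value of each maximum and the gradient of one active piece. We propose a method that reaches accuracy $\varepsilon$ in $O\big((\sqrt{k\kappa}+k\ln(2\kappa))\ln(1/\varepsilon)\big)$ oracle calls, where $k$ is the number of pieces and $\kappa$ is the condition number of an exact penalty function. The best previous estimate known to us for this oracle is $O(k\sqrt{\kappa}\ln(1/\varepsilon))$. For $\kappa\ge k\ln^2(2k)$, small $\varepsilon$ and large dimension, the new estimate is optimal for deterministic methods up to an absolute constant. The method takes bounds on the problem parameters as input and solves explicit convex subproblems, whose arithmetic cost is not counted.

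**Keywords:** Optimization with functional constraint · Max-type constraint · Piecewise smooth function · Inscribed ellipsoid method · Acceleration · Oracle complexity

## 1 Introduction

Consider the problem

$$f^*=\min\{f(x):\ x\in Q,\ g(x)\le 0\},\tag{1}$$

where $Q$ is a closed convex subset of a Euclidean space $E$, the function $f$ is strongly convex and $g$ is convex. Stonyakin, Alkousa, Titov and Piskunova [12] solve (1) by dichotomy in the dual variable. Their estimate is $O(\log^2(1/\varepsilon))$ when both functions are smooth, or when one is smooth and the other has a simple structure. For non-smooth black-box functions it is $O(\varepsilon^{-2}\log(1/\varepsilon))$. The main example of a non-smooth constraint in [12], used in all of its experiments, is a maximum of smooth functions. This paper concerns the oracle complexity of that case.

Several methods converge linearly when the smooth pieces of the constraint are accessible separately. Write $k$ for the number of pieces and $\kappa$ for the condition number. Cutting-plane methods in the space of multipliers are studied in [4,5,14], and the estimate in [14] is $O(k\sqrt\kappa\log^3(1/\varepsilon))$. Zhang and Lan [15] obtain the optimal number $O(\sqrt\kappa\log(1/\varepsilon))$ of calls to an oracle that returns the gradients of *all* pieces at once.

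Less is known when the maximum is a single black box. Zhang and Sra [16] showed that bundle-level methods converge linearly on piecewise smooth functions with quadratic growth. The closest work is that of Lin and Zhang [10]. They apply an accelerated bundle-level method to an exact penalty for (1) and obtain the estimate $O(k\sqrt\kappa\log(1/\varepsilon))$. We show that for max-type functions the factor $k$ in front of $\sqrt\kappa$ can be replaced by $\sqrt k$, at the price of an additive term $k\ln(2\kappa)$.

The paper has three further sections. Sect. 2 states the problem and the oracle. Sect. 3 describes the algorithms and proves the main estimate. Sect. 4 gives a lower bound and a comparison with known methods.

Throughout, we assume that

$$f=\max_{1\le j\le k_f}f_j,\qquad g=\max_{1\le j\le k_g}g_j,\tag{2}$$

where $f_j,g_j:E\to\mathbb R$ are convex and, for all $x,y\in E$,

$$\|\nabla f_j(x)-\nabla f_j(y)\|\le L_f\|x-y\|,\qquad \|\nabla g_j(x)-\nabla g_j(y)\|\le L_g\|x-y\|.\tag{3}$$

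Our contributions are the following.

- Under (2) and (3), given the problem parameters and a bound on a Lagrange multiplier, the proposed method reduces an initial error $\Delta_0$ to $\varepsilon\le\Delta_0/2$ in
$$O\Big(\big(\sqrt{k\kappa}+k\ln(2\kappa)\big)\ln\frac{\Delta_0}{\varepsilon}\Big)\tag{4}$$
oracle calls (Theorem 1). This improves the estimate of [10] on the class (2), (3) by a factor of order $\min\{\sqrt k,\sqrt\kappa/\ln(2\kappa)\}$.
- For deterministic methods, small $\varepsilon$ and large dimension, estimate (4) is optimal up to an absolute constant if $\kappa\ge k\ln^2(2k)$. For $2\le\kappa<k\ln^2(2k)$ it is optimal up to a factor $O(\ln^2(2k))$ (Theorem 2 and Corollary 1).

## 2 Problem Statement

Let $n=\dim E$. We assume that $f$ is $\mu$-strongly convex on $Q$, and that (1) has a solution $x^*$ and a Lagrange multiplier $\lambda^*\ge0$:

$$f(x)+\lambda^*g(x)\ge f^*\qquad\forall x\in Q.\tag{5}$$

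At a point $y\in Q$ the oracle returns $f(y)$, $g(y)$, and the gradient of one active piece of each function. It may choose the active pieces arbitrarily. It reports neither their indices nor the values of the other pieces. The set $Q$ is known. Complexity means the number of oracle calls, and auxiliary convex problems built from $Q$ and earlier answers are assumed to be solved exactly.

Fix $\Lambda>0$ with $\Lambda\ge2\lambda^*$, and define the penalty function

$$P=P_1+P_2,\qquad P_1=f,\qquad P_2=\Lambda\max\{g,0\}.$$

It is $\mu$-strongly convex on $Q$. Put

$$k=k_f+k_g+1,\qquad L=\max\{L_f,\Lambda L_g,\mu\},\qquad \kappa=L/\mu.$$

The pieces of $P_1$ are the $f_j$. The pieces of $P_2$ are the $\Lambda g_j$ and the zero function. Denote all these pieces by $F_1,\dots,F_k$.

One oracle call at $y$ gives, for $p=1,2$, the tangent $\ell_p$ at $y$ of an active piece of $P_p$. Thus $\ell_p$ is affine, $\ell_p\le P_p$ and $\ell_p(y)=P_p(y)$.

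We use the standard inequalities for convex functions with an $L$-Lipschitz gradient on $E$ [11, Theorem 2.1.5]:

$$\frac1{2L}\|\nabla F_j(x)-\nabla F_j(y)\|^2\le F_j(x)-F_j(y)-\langle\nabla F_j(y),x-y\rangle\le\frac L2\|x-y\|^2.\tag{6}$$

For a positive definite operator $S$ we write $\|a\|_S=\sqrt{\langle Sa,a\rangle}$.

## 3 Algorithms and Estimates of the Accuracy and the Rate of Convergence

Algorithm 1 receives a point $x_0\in Q$ and a number $\Delta>0$ with $P(x_0)-f^*\le\Delta$. It returns a point with error at most $3\Delta/4$. Algorithm 2 restarts it. The parameters of Algorithm 1 are

$$\delta=\frac\Delta4,\quad c=P(x_0)-3\delta,\quad R^2=\frac{2\Delta}{\mu},\quad \alpha=\min\Big\{\frac12,\sqrt{\frac k\kappa}\Big\},\quad \sigma^2=\frac{\delta}{16\alpha L}.$$

They satisfy

$$LR^2=8\kappa\delta,\qquad R^2/\sigma^2=128\alpha\kappa\ge1.\tag{7}$$

Let $B$ be the closed ball of radius $R$ centered at $x_0$, and let $X=Q\cap B$. Call two affine functions *close* if they differ by at most $2LR^2$ everywhere on $B$.

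The algorithm stores some tangents of $P_p$ as *reference functions* $r_i$, $i\in I_p$. Here $I_1$ and $I_2$ are disjoint subsets of $\{1,\dots,k\}$. These indices are storage labels, unrelated to the numbering of the pieces.

The algorithm works with points $z=(\xi,\tau)\in E\times\mathbb R^k$. Put $x(z)=x_0+\sigma\xi$ and

$$C=\big\{z:\ x(z)\in X,\ \ LR^2(\tau_i+\tau_{i'})\ge (r_i+r_{i'})(x(z))-c\ \ \ \forall i\in I_1,\ i'\in I_2\big\}.$$

It also stores a list $\mathcal H$ of half-spaces $\{\langle a,\cdot\rangle\le b\}$, and at each iteration it solves

$$\begin{aligned}&\Phi(z,S):=\|z\|^2+\operatorname{tr}S-\ln\det S-(n+k)\ \to\ \min,\\ &z\in C,\qquad S\succ0,\qquad \langle a,z\rangle+\|a\|_S\le b\quad\forall(a,b)\in\mathcal H.\end{aligned}\tag{8}$$

The last constraints say that the ellipsoid $\{z+S^{1/2}u:\|u\|\le1\}$ lies in all stored half-spaces. Only its center has to lie in $C$. Problem (8) is convex in the variables $(z,S^{1/2})$. The function $\Phi$ is non-negative and has compact sublevel sets, so the minimum is attained whenever (8) is feasible.

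**Algorithm 1.**

*Require:* $x_0\in Q$ and $\Delta>0$ with $P(x_0)-f^*\le\Delta$.

1. Call the oracle at $x_0$ and let $M_1,M_2$ be the tangents obtained. Set $\bar x:=x_0$ and $U:=P(x_0)$. Let $I_1$, $I_2$ and $\mathcal H$ be empty.
2. If $U\le c+2\delta$ or $\min_X(M_1+M_2)>c$, stop.
3. Find a solution $(z,S)$ of (8). Set $v:=x(z)$ and $y:=(1-\alpha)\bar x+\alpha v$.
4. Call the oracle at $y$ to get $\ell_1,\ell_2$. Set $\ell:=\ell_1+\ell_2$ and $M_p:=\max\{M_p,\ell_p\}$ for $p=1,2$.
5. Perform the first applicable step below, then go to item 2.
   - *Descent step.* If $P(y)\le U-\alpha\delta$, set $\bar x:=(\bar x+y)/2$ and $U:=(U+P(y))/2$.
   - *Reference step.* If some $\ell_p$ is close to no $r_i$ with $i\in I_p$, add an unused index $i$ to $I_p$ and set $r_i:=\ell_p$.
   - *Cutting step.* Choose $i\in I_1$ and $i'\in I_2$ with $r_i$ close to $\ell_1$ and $r_{i'}$ close to $\ell_2$. Define the affine function
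   $$\psi(z')=(\ell-r_i-r_{i'})(x(z'))+LR^2(\tau'_i+\tau'_{i'}),\qquad z'=(\xi',\tau'),\tag{9}$$
   and add the half-space $\{z':\psi(z')\le\psi(z)\}$ to $\mathcal H$.

*Ensure:* $\bar x$.

**Algorithm 2.**

*Require:* $x\in Q$, a bound $\Delta_0\ge P(x)-f^*$, and an accuracy $\varepsilon>0$.

1. Set $\Delta:=\Delta_0$.
2. While $\Delta>\varepsilon$, replace $x$ by the output of Algorithm 1 for $(x,\Delta)$, and set $\Delta:=3\Delta/4$.

*Ensure:* $x$.

By strong convexity one can always take $\Delta_0=\|P'(x)\|^2/(2\mu)$, where $P'(x)$ is the subgradient supplied by the oracle.

*Remark 1.* Several ingredients are known. Gap reduction with a fixed level, and queries of the form $(1-\alpha)\bar x+\alpha v$, come from level methods and their accelerated versions [7,9,10]. Problem (8) is a regularized form of the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh [13], and Lemma 3 adapts their volume argument. The function $\Phi$ is twice the relative entropy between two Gaussian distributions, an objective also used in confidence-weighted learning [3]. Log-determinant bounds on the number of cuts appear in the analysis of the second-order perceptron [2]. Cutting planes are combined with gradient methods in a different way in [1].

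The main new step is Lemma 4. The averaging in the descent step ties together the gradients of each hidden piece along the run. As a result, one descent step costs only $O(1)$ per piece in the log-determinant.

### 3.1 Slater Condition and the Penalty Parameter

If $g(\hat x)<0$ for some $\hat x\in Q$, then a multiplier exists and

$$\lambda^*\le\frac{f(\hat x)-\min_Qf}{-g(\hat x)},$$

see [12, Lemma 1]. So one can take $\Lambda$ to be twice any positive upper bound on this ratio.

**Lemma 1.** *We have $\min_QP=P(x^*)=f^*$. If $x\in Q$ and $P(x)-f^*\le\varepsilon$, then*

$$f(x)-f^*\le\varepsilon,\qquad g(x)\le\frac{2\varepsilon}\Lambda,\qquad \|x-x^*\|^2\le\frac{2\varepsilon}\mu.\tag{10}$$

*Proof.* By (5), $P(x)\ge f^*+\frac\Lambda2\max\{g(x),0\}$ on $Q$. Also $P(x^*)=f^*$ and $f\le P$. This gives every claim except the last inequality, which follows from the strong convexity of $P$. □

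### 3.2 An Estimate of the Accuracy of Solutions

Let $y_0=x_0$, and let $y_1,y_2,\dots$ be the query points of the descent steps. After $t$ descent steps,

$$\bar x=\sum_{h=0}^tw_{t,h}\,y_h,\qquad U=\sum_{h=0}^tw_{t,h}\,P(y_h),\tag{11}$$

where $w_{0,0}=1$, $w_{t+1,h}=w_{t,h}/2$ for $h\le t$, and $w_{t+1,t+1}=1/2$. For each $t$ these weights sum to one. By induction, $\bar x$ and all query points lie in $X$.

**Lemma 2.** *If Algorithm 1 stops, then $P(\bar x)-f^*\le3\Delta/4$.*

*Proof.* By (11) and convexity, $P(\bar x)\le U\le P(x_0)$. If $U\le c+2\delta$, then $P(\bar x)\le P(x_0)-\delta\le f^*+3\delta$.

Otherwise $\min_X(M_1+M_2)>c$. By Lemma 1, $x^*\in X$. Since $M_1+M_2\le P$, we get $f^*>c=P(x_0)-3\delta\ge P(\bar x)-3\delta$. □

### 3.3 Estimates of the Rate of Convergence for Max-Type Functionals

The descent and reference steps are easy to count. Initially $U=c+3\delta$, and each descent step decreases $U$ by at least $\alpha\delta/2$. Hence, whenever the stopping criterion fails, the number $t$ of descent steps made so far satisfies

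$$t<2/\alpha.\tag{12}$$

By (6), a tangent of $F_j$ at a point of $B$ lies between $F_j-2LR^2$ and $F_j$ on $B$. So any two such tangents of the same piece are close, and each piece supplies at most one reference function. There are therefore at most $k$ reference steps, and an unused index is always available.

To count the cutting steps, we show that each of them raises the optimal value of (8) by a constant, and then bound this value from above.

**Lemma 3.** *Let $(z,S)$ solve (8). Let $(z',S')$ be feasible for (8), and suppose that $\langle a,z'\rangle+\|a\|_{S'}\le\langle a,z\rangle$ for some $a\ne0$. Then*

$$\Phi(z',S')\ge\Phi(z,S)+2\ln\frac98>\Phi(z,S)+\frac15.$$

*Proof.* Put $A=S^{1/2}$ and $T=(A^{-1}S'A^{-1})^{1/2}$, so that $S'=AT^2A$. Let $\nu$ be the smallest eigenvalue of $T$. Put

$$d=z'-z,\qquad \hat z=\frac{z+z'}2\in C,\qquad \bar\Phi=\frac{\Phi(z,S)+\Phi(z',S')}2.$$

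By the optimality of $(z,S)$, it suffices to find $\hat S$ such that $(\hat z,\hat S)$ is feasible and $\Phi(\hat z,\hat S)\le\bar\Phi-\ln\frac98$.

For a stored half-space $\{\langle e,\cdot\rangle\le b\}$ put $s=b-\langle e,z\rangle$ and $s'=b-\langle e,z'\rangle$. We know that $s\ge\|Ae\|$ and $s'\ge\|TAe\|$. Feasibility of $(\hat z,\hat S)$ means that $\|e\|_{\hat S}\le(s+s')/2$ for every stored half-space.

*Case $\nu\le1/2$.* Take $\hat S=A\big(\frac{I+T}2\big)^2A$. It is feasible by the triangle inequality. Since $\big(\frac{I+T}2\big)^2\preceq\frac{I+T^2}2$, we have

$$\|\hat z\|^2+\operatorname{tr}\hat S\le\tfrac12\big(\|z\|^2+\operatorname{tr}S+\|z'\|^2+\operatorname{tr}S'\big).\tag{13}$$

Let $\nu_i$ be the eigenvalues of $T$. Every term of the following sum is non-negative, so

$$\ln\det\hat S-\tfrac12(\ln\det S+\ln\det S')=\sum_i\ln\frac{(1+\nu_i)^2}{4\nu_i}\ge\ln\frac{(1+\nu)^2}{4\nu}\ge\ln\frac98.$$

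*Case $\nu>1/2$.* Take $\hat S=G+\frac14dd^\top$, where $G=ATA$. It is feasible because

$$\|e\|_{\hat S}^2\le\|Ae\|\,\|TAe\|+\tfrac14\langle e,d\rangle^2\le ss'+\tfrac14(s-s')^2=\tfrac14(s+s')^2.$$

Inequality (13) holds again, because $T\preceq\frac{I+T^2}2$ and $\|\hat z\|^2+\frac14\|d\|^2=\frac12(\|z\|^2+\|z'\|^2)$. Further,

$$\ln\det\hat S-\tfrac12(\ln\det S+\ln\det S')=\ln\big(1+\tfrac14\|d\|_{G^{-1}}^2\big).$$

By hypothesis $|\langle a,d\rangle|\ge\|a\|_{S'}$. Since $S'\succeq\nu G$, the Cauchy–Schwarz inequality gives

$$\|d\|^2_{G^{-1}}\ge\frac{\langle a,d\rangle^2}{\|a\|_G^2}\ge\frac{\|a\|^2_{S'}}{\|a\|^2_G}\ge\nu>\frac12.$$

So the logarithm is again at least $\ln\frac98$. □

**Lemma 4.** *Whenever the stopping criterion in item 2 fails, the current problem (8) has a feasible pair $(z^\circ,S^\circ)$ with*

$$\Phi(z^\circ,S^\circ)\le\Phi_{\max}:=128\alpha\kappa+16k+\frac{4k}\alpha+6k\ln(68\kappa).$$

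*Proof.* Since the criterion fails, there is $x^\circ\in X$ with $M_1(x^\circ)+M_2(x^\circ)\le c$.

*Step 1: the center.* Define $z^\circ=(\xi^\circ,\tau^\circ)$ by $x(z^\circ)=x^\circ$ and

$$\tau_i^\circ=\max\Big\{\frac{r_i(x^\circ)-M_p(x^\circ)}{LR^2},\,-4\Big\}\qquad(i\in I_p),$$

with $\tau^\circ_i=0$ for unused indices. For $i\in I_1$ and $i'\in I_2$,

$$LR^2(\tau_i^\circ+\tau_{i'}^\circ)\ge(r_i+r_{i'}-M_1-M_2)(x^\circ)\ge(r_i+r_{i'})(x^\circ)-c.$$

Hence $z^\circ\in C$. Since $r_i\le M_p$ for $i\in I_p$, all $\tau_i^\circ$ lie in $[-4,0]$. By (7),

$$\|z^\circ\|^2\le128\alpha\kappa+16k.\tag{14}$$

*Step 2: the slack of $z^\circ$ in a cut.* Consider any earlier cutting step. Let $z,v,y,\bar x,U,\ell,\psi,i,i'$ denote the objects of that step, and put

$$a=\nabla\psi,\qquad \eta=U-\ell(\bar x)\ge0.$$

The descent test failed, so $\ell(y)=P(y)>U-\alpha\delta$. Also $\ell(y)=(1-\alpha)(U-\eta)+\alpha\ell(v)$. Using $U>c+2\delta$ and $\alpha\le1/2$, we obtain

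$$\ell(v)>U-\delta+\frac{1-\alpha}\alpha\,\eta>c+\delta+\frac\eta{2\alpha}.$$

The point $z$ satisfied the constraint of $C$ for the pair $(i,i')$. By (9), $\psi(z)\ge\ell(v)-c$.

Next we check that $\psi(z^\circ)\le0$. If both $\tau_i^\circ$ and $\tau_{i'}^\circ$ exceed $-4$, then $\psi(z^\circ)=(\ell-M_1-M_2)(x^\circ)\le0$. Otherwise $\tau_i^\circ+\tau_{i'}^\circ\le-4$, while closeness gives $(\ell-r_i-r_{i'})(x^\circ)\le4LR^2$. In both cases $\psi(z^\circ)\le0$, and therefore

$$\langle a,z-z^\circ\rangle=\psi(z)-\psi(z^\circ)\ge\delta+\frac\eta{2\alpha}.\tag{15}$$

We also need a crude bound on $\|a\|$. The gradients of two close functions differ by at most $2LR$ in norm. By (7),

$$\|a\|^2\le16L^2R^2\sigma^2+2L^2R^4\le18(8\kappa\delta)^2,\qquad\text{so}\qquad\|a\|\le34\kappa\delta.\tag{16}$$

*Step 3: the shape.* Identify $E$ with $E\times\{0\}$. Let $W$ be the subspace spanned by $\{0\}\times\mathbb R^k$, the gradients of the reference functions, and the vectors $\nabla F_j(x_0)$, $1\le j\le k$. Then $\dim W\le3k$. Let $\Pi$ be the orthogonal projector onto $W^\perp$.

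Let $\bar t$ be the number of descent steps made so far, and put $\rho^2=\alpha L\delta$. For $1\le j\le k$ and $0\le t\le\bar t$ define

$$m_{j,t}=\sum_hw_{t,h}\nabla F_j(y_h),\qquad V_{j,t}=\sum_hw_{t,h}\|\nabla F_j(y_h)-m_{j,t}\|^2,\qquad u_{j,t}=\frac{\Pi m_{j,t}}{\sqrt{\rho^2+V_{j,t}}}.$$

These quantities are used only in the analysis. Put

$$H=(68\kappa)^2(I-\Pi)+\Pi+\sum_{j=1}^k\sum_{t=0}^{\bar t}u_{j,t}u_{j,t}^\top,\qquad S^\circ=H^{-1}.$$

The operator $H$ preserves $W$ and $W^\perp$. Moreover, $S^\circ\preceq I$ and $\|u_{j,t}\|_{S^\circ}\le1$.

We now estimate $\det H$. By the choice of $W$, $u_{j,0}=0$. With $d=(\nabla F_j(y_{t+1})-m_{j,t})/2$, the recursion for the weights gives

$$m_{j,t+1}=m_{j,t}+d,\qquad V_{j,t+1}=\tfrac12V_{j,t}+\|d\|^2.$$

Consequently $u_{j,t+1}=\gamma u_{j,t}+e$, where

$$\gamma=\sqrt{\frac{\rho^2+V_{j,t}}{\rho^2+V_{j,t+1}}}\le\sqrt2,\qquad \|e\|=\frac{\|\Pi d\|}{\sqrt{\rho^2+V_{j,t+1}}}\le1.$$

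Build $H$ by adding its rank-one terms in order of increasing $t$. Just before the term with $u_{j,t+1}$ is added, the current operator $H'$ satisfies $H'\succeq I+u_{j,t}u_{j,t}^\top$. Hence $\|u_{j,t+1}\|_{(H')^{-1}}\le\sqrt2+1$. Adding the term multiplies the determinant by

$$1+\|u_{j,t+1}\|^2_{(H')^{-1}}\le1+(\sqrt2+1)^2<7.$$

Since $\ln 7<2$, inequality (12) yields

$$\ln\det H\le6k\ln(68\kappa)+2k\bar t\le6k\ln(68\kappa)+\frac{4k}\alpha.$$

Together with (14) and $\operatorname{tr}S^\circ\le n+k$, this gives $\Phi(z^\circ,S^\circ)\le\Phi_{\max}$.

*Step 4: feasibility.* Return to the cutting step of Step 2, and suppose it was made after $t$ descent steps. Let $J$ consist of the indices of the two pieces whose tangents at $y$ are $\ell_1$ and $\ell_2$. Then $P\ge\sum_{j\in J}F_j$ and $\nabla\ell=\sum_{j\in J}\nabla F_j(y)$. By (11) and the left inequality in (6),

$$\begin{aligned}2L\eta&=2L\sum_hw_{t,h}\big(P(y_h)-\ell(y_h)\big)\ge\sum_{j\in J}\sum_hw_{t,h}\|\nabla F_j(y_h)-\nabla F_j(y)\|^2\\&=\sum_{j\in J}\big(V_{j,t}+\|\nabla F_j(y)-m_{j,t}\|^2\big).\end{aligned}$$

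By the choice of $W$, $\Pi a=\sigma\Pi\nabla\ell$. The triangle inequality, followed by the Cauchy–Schwarz inequality for four terms, gives

$$\|\Pi a\|_{S^\circ}\le\sigma\sum_{j\in J}\Big(\|\nabla F_j(y)-m_{j,t}\|+\sqrt{\rho^2+V_{j,t}}\Big)\le2\sigma\sqrt{2\rho^2+2L\eta}.$$

By (16), $\|(I-\Pi)a\|_{S^\circ}\le\delta/2$. Therefore

$$\|a\|_{S^\circ}^2\le\frac{\delta^2}4+8\sigma^2(\rho^2+L\eta)=\frac{3\delta^2}4+\frac{\delta\eta}{2\alpha}\le\Big(\delta+\frac\eta{2\alpha}\Big)^2.$$

By (15), $\langle a,z^\circ\rangle+\|a\|_{S^\circ}\le\langle a,z\rangle$. This is the constraint that the cutting step added to (8). The step was arbitrary, so $(z^\circ,S^\circ)$ is feasible. □

We can now prove the main result.

**Theorem 1.** *Let (2), (3) and (5) hold, let $f$ be $\mu$-strongly convex on $Q$, and let $\Lambda>0$ satisfy $\Lambda\ge2\lambda^*$. For $0<\varepsilon<\Delta_0$, Algorithm 2 queries only points of $Q$ and returns $x\in Q$ with $P(x)-f^*\le\varepsilon$. In particular, (10) holds. The number of oracle calls is at most*

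$$N_0\Big\lceil\log_{4/3}\frac{\Delta_0}\varepsilon\Big\rceil,\qquad\text{where}\quad N_0=2+\frac2\alpha+k+5\Phi_{\max}=O\big(\sqrt{k\kappa}+k\ln(2\kappa)\big).$$

*The constant in $O(\cdot)$ is absolute.*

*Proof.* Consider one run of Algorithm 1. By Lemma 4, problem (8) is feasible whenever the stopping criterion fails. So item 3 is well defined, and the optimal value of (8) lies in $[0,\Phi_{\max}]$.

A descent step leaves (8) unchanged, and a reference step can only shrink $C$. In a cutting step the normal $\nabla\psi$ is non-zero, because its $\tau$-component is non-zero. By Lemma 3, such a step raises the optimal value by at least $1/5$.

Thus, whenever the criterion fails, the algorithm has made fewer than $2/\alpha$ descent steps, at most $k$ reference steps, and at most $5\Phi_{\max}$ cutting steps. Counting also the initial call and the final iteration, the run makes at most $N_0$ calls. The order of $N_0$ follows from $\alpha\kappa\le\sqrt{k\kappa}$ and $k/\alpha\le2k+\sqrt{k\kappa}$.

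By Lemma 2, Algorithm 2 preserves the inequality $P(x)-f^*\le\Delta$. It stops after $\lceil\log_{4/3}(\Delta_0/\varepsilon)\rceil$ runs. □

*Remark 2.* The estimate does not depend on the dimension, and the sizes of the gradients enter only through $\Delta_0$. Once $\Delta_0$ is given, the bound on $P(x)-f^*$ uses strong convexity only to place a minimizer in $X$. This bound and the number of calls therefore remain valid under the quadratic growth condition $P(x)-f^*\ge\frac\mu2\operatorname{dist}^2(x,\operatorname{Argmin}_QP)$ on $Q$.

### 3.4 The Case of Smooth Functionals

If $f$ and $g$ are smooth on $E$, then $k=3$ and Theorem 1 gives $O(\sqrt\kappa\ln(\Delta_0/\varepsilon))$ calls. This has one logarithm fewer than the estimate of [12], and agrees with the known result of [15]. The new content of Theorem 1 is its dependence on the number of hidden pieces.

## 4 Comparison with a Lower Bound and with Known Methods

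The following construction is standard in form. It consists of independent copies of Nesterov's quadratic chain [11], as in the lower bound of Lan and Zhou for finite sums [8], with a maximum in place of the sum.

**Theorem 2.** *Let $m,N\ge1$ be integers, let $\kappa\ge2$, and define $\theta>0$ by $\cosh\theta=1+4m/\kappa$. Let $Q=E$ have dimension $(m+1)(N+1)+1$. For every deterministic method making at most $N$ oracle calls, there is a problem (1)–(3) satisfying the Slater condition, with*

$$k_f=1,\quad k_g=m,\quad\mu=1,\quad\lambda^*=1,\quad\Lambda=2,\quad L=\kappa,\quad P(0)-f^*\le\kappa,$$

*on which the output $\hat x$ of the method satisfies*

$$P(\hat x)-f^*\ge\tfrac12\exp\big(-2\theta(N/m+1)\big).$$

*Proof.* Put $q=e^{-\theta}$ and $D=N+1$. For $w\in\mathbb R^D$ let

$$h(w)=\frac\kappa{16}\Big[(1-w_1)^2+\sum_{i<D}(w_i-w_{i+1})^2+(1-q)w_D^2\Big].$$

This function is non-negative and convex, and its gradient is $\kappa/2$-Lipschitz. Since $q+1/q=2+8m/\kappa$, the vector $w^*=(q,q^2,\dots,q^D)$ satisfies $\nabla h(w^*)=-mw^*$.

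Write points of $E$ as $(x,s)\in\mathbb R^{(m+1)D}\times\mathbb R$. Given orthonormal vectors $e_{j,i}$, $1\le j\le m$, $1\le i\le D$, put $x^{(j)}=(\langle e_{j,i},x\rangle)_{i\le D}$ and

$$f(x,s)=\tfrac12\|x\|^2+\tfrac12(s+1)^2,\qquad g(x,s)=\max_{j\le m}\big\{h(x^{(j)})-h(w^*)-s\big\}.$$

The Slater condition holds for large $s$. At the point $\big(\sum_{j,i}q^ie_{j,i},\,0\big)$ all pieces of $g$ vanish, and the average of their gradients equals $-\nabla f$. So this point is the solution, and $\lambda^*=1$ is a multiplier. Since $f(0)\le f^*$, we have $P(0)-f^*\le2h(0)\le\kappa$.

We choose the vectors $e_{j,i}$ during the run. Let $n_j$ be the number of vectors already fixed in block $j$; initially $n_j=0$. At a query, compute the values of all pieces with the unfixed coordinates set to zero, and select a maximal piece $j$. Its gradient in $x$ involves only $e_{j,1},\dots,e_{j,n_j+1}$. Fix $e_{j,n_j+1}$ orthogonal to all fixed vectors and to the $x$-parts of all queries so far, including the current one. Return the answer and increase $n_j$ by one.

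At the end, fix the remaining vectors orthogonal to the fixed ones and to the $x$-parts of all queries and of the output. The dimension permits these choices, and all answers agree with the resulting function $g$.

Some block has $n_j\le N/m$. The output has coordinate $0$ along $e_{j,n_j+1}$, whereas the solution has coordinate $q^{n_j+1}$. Strong convexity of $P$ gives $P(\hat x)-f^*\ge\frac12q^{2(N/m+1)}$. □

**Corollary 1.** *Let $k=m+2\ge3$, $\kappa\ge2$, $\Delta_0=\kappa$ and $\varepsilon\le(4\kappa)^{-1}(2+8m/\kappa)^{-4}$. A deterministic method that guarantees $P(\hat x)-f^*\le\varepsilon$ in every dimension, on all problems with the parameters of Theorem 2, needs at least*

$$\frac18\max\Big\{\sqrt{\frac{m\kappa}8},\ \frac m{\ln(2+8m/\kappa)}\Big\}\ln\frac{\Delta_0}\varepsilon$$

*oracle calls in the worst case. In this range of accuracies, (4) is optimal up to an absolute constant if $\kappa\ge k\ln^2(2k)$, and up to a factor $O(\ln^2(2k))$ otherwise.*

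*Proof.* The definition of $\theta$ gives $\theta\le\sqrt{8m/\kappa}$ and $\theta\le\ln(2+8m/\kappa)$. The condition on $\varepsilon$ gives $\ln\frac1{2\varepsilon}\ge4\theta$ and $\ln\frac1{2\varepsilon}\ge\frac12\ln\frac\kappa\varepsilon$. By Theorem 2,

$$N\ge m\Big(\frac1{2\theta}\ln\frac1{2\varepsilon}-1\Big)\ge\frac m{8\theta}\ln\frac{\Delta_0}\varepsilon,$$

which proves the lower bound.

If $\kappa\ge k\ln^2(2k)$, then $\ln(2\kappa)=\ln(2k)+\ln(\kappa/k)\le2\sqrt{\kappa/k}$, so $N_0=O(\sqrt{k\kappa})$. Otherwise $N_0=O(k\ln(2k))$, while $m/\theta=\Omega(k/\ln(2k))$. □

The table lists the estimates for problems (1)–(3) with hidden pieces.

| Result | Oracle calls |
|---|---|
| Dichotomy [12], dependence on $\varepsilon$ only | $O(\varepsilon^{-2}\ln(1/\varepsilon))$ |
| Penalty APEX [10, Theorem 3.2] | $O(k\sqrt\kappa\,\ln(\Delta_0/\varepsilon))$ |
| Theorem 1 | $O((\sqrt{k\kappa}+k\ln(2\kappa))\ln(\Delta_0/\varepsilon))$ |
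| Deterministic lower bound, in the range of Corollary 1 | $\Omega(\sqrt{k\kappa}\,\ln(\Delta_0/\varepsilon))$ |

The comparison concerns oracle calls on the max-type class only. The non-smooth estimate of [12] applies to arbitrary Lipschitz-continuous convex functions with a strongly convex objective. The method of [10] covers a wider class of piecewise smooth functions, has an almost parameter-free version, and uses projection subproblems that are cheaper than (8). We do not know whether (4) holds on that wider class. The logarithmic gap for $\kappa<k\ln^2(2k)$ also remains open.
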